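# Fault Tolerance in Distributed Multi-Armed Bandits: The Optimal Regret on Every Connected Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper determines how much fault tolerance a network of $N$ bandit learners gains from its neighbor graph $\mathbb G$. In at most $B$ of $T$ rounds, an adversary overwrites the memories of up to $f$ agents, possibly different ones each time. It is shown that logarithmic regret is achievable for every fixed $B$ if and only if $f$ is smaller than the inspection number $\iota$ of $\mathbb G$, the number of searchers needed to catch an invisible intruder. The optimal regret per agent is then asymptotically $(1+\lfloor B/\kappa\rfloor)/N$ times the Lai–Robbins regret, where $\kappa$ is an explicit parameter of the search game. One algorithm attains this for every agent without knowing $B$, even with heterogeneous observations. The optimal order is also found for budgets up to $T$. It is $\log T+B$ if $\iota>2f$, it is $\min\{B\log T+B^2,\sqrt{BT}\}$ if $f<\iota\le 2f$, and it is $\sqrt{BT}$ if $\iota\le f$.

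## I. Introduction

A bandit learner chooses repeatedly among arms with unknown reward distributions. Lai and Robbins [1] showed that its optimal regret grows like $\log T$, and they identified the constant. To achieve this rate the learner must almost stop sampling the poor arms. It therefore relies, for a very long time, on its memory of a few samples.

In the distributed problem [2], $N$ agents face the same arms and communicate over a graph. Our starting point is the work of Zhu, Sandhu and Liu [3]. They sought a direct relation between connectivity and each agent's regret, and bounded the regret of their algorithm Dist-UCB by $O((1+2\rho_2)^2\log T/N)$. Here $\rho_2$ is the second largest eigenvalue modulus of the Metropolis matrix. They also named fault tolerance as a reason to prefer a network to a central learner.

Without faults, connectivity need not affect the leading term at all [4]–[6]. Fault tolerance is not analyzed in [3], and Dist-UCB does not recover from memory faults: an offset added to one agent's estimate stays in the network average forever.

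We show that the two issues have a common answer. Once memories can be corrupted, the graph decides both the order of the regret and its leading constant. The relevant parameter is the inspection number $\iota$ of Bernshteyn and Lee [7], which acts like the minimum distance of a code. With $f$ faults per round, the network can correct a forged history if $\iota>2f$. It can detect one if $\iota>f$, and otherwise it can do neither. We prove matching upper and lower regret bounds in all three cases, on every connected graph.

Earlier work on robust bandits treats either a fixed set of Byzantine agents [8], [9] or corrupted rewards [10]–[13]. For example, the normal agents in [9] match the single-agent UCB1 bound on every graph, and collectively improve on it when every agent has at least $3f+1$ neighbors. In these models, an agent whose regret is measured can trust its own memory. Here no agent can, and all of them must have small regret. We know of no earlier regret characterization for this setting.

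The fault model comes from work on mobile adversaries [14], [15], where agreement on general graphs is studied in [16]. Graph searching was related to mobile eavesdroppers in [17]. Our proofs borrow four further ideas:

- accepting a value when a few faults explain all conflicting copies [18];
- the KL-UCB index [19];
- widening an index by a corruption budget [10], [12];
- the lower bound argument for switching bandits [20].

## II. Problem Formulation

**Rewards.** The agents $[N]$ are the vertices of a connected undirected graph $\mathbb G$. The set $\mathcal N_i$ consists of agent $i$ and its neighbors. There are $M\ge2$ arms. If agent $i$ pulls arm $k$ in round $t$, it observes $X_{i,k}(t)\in[0,1]$. These variables are independent, and their laws do not depend on $t$. As in the heterogeneous setting of [3], the value of arm $k$ is
$$\mu_k=\frac1N\sum_{i}\mathbf E[X_{i,k}(t)],$$
which we assume to lie in $(0,1)$. In a *Bernoulli instance*, $X_{i,k}(t)$ is Bernoulli$(\mu_k)$ for every $i$.

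For the analysis we let arm 1 be optimal, unless stated otherwise, and set
$$\Delta_k=\mu_1-\mu_k,\qquad C(\mu)=\sum_{k:\Delta_k>0}\frac{\Delta_k}{d(\mu_k,\mu_1)},$$
where $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. We write $d_+(p,q)=d(p,q)$ if $p<q$, and $d_+(p,q)=0$ otherwise.

**Faults.** Each agent has read-only access to its program, the round number, and the labels of itself and its neighbors. The program may depend on $\mathbb G$, the horizon $T$, and an integer $f\ge1$. Everything else is kept in a writable memory of unrestricted size. The $N$ memories form the *configuration*. Round $t$ has three steps.

1. The adversary chooses $F_t\subseteq[N]$ with $|F_t|\le f$ and overwrites the memories of these agents arbitrarily. No agent is notified.
2. Every agent sends its memory to its neighbors.
3. Using the memories in $\mathcal N_i$ and fresh private coins, agent $i$ pulls an arm $a_i(t)$, observes the reward, and updates its memory.

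The adversary knows the algorithm, the instance, and all coins and reward variables of earlier rounds. It may randomize. Round $t$ is *faulty* if $F_t\neq\emptyset$. The regret of agent $i$ at budget $B$ is
$$R_i(T,B)=\sup\ \mathbf E\sum_{t=1}^T\Delta_{a_i(t)},$$
where the supremum is over adversaries that always use at most $B$ faulty rounds. An algorithm is *resilient* if $R_i(T,B)=o(T^a)$ for every agent, every Bernoulli instance, every fixed $B$, and every $a>0$. This is the consistency condition of [1], required at each fixed budget.

**Sweeps.** A *walk* is a sequence of vertices with $v_{s+1}\in\mathcal N_{v_s}$, so it may stand still. It *evades* a sequence of vertex sets $A_1,\dots,A_L$ if $v_s\notin A_s$ for all $s$. The sequence is a *sweep* if no walk evades it, and its *width* is $\max_s|A_s|$. The inspection number $\iota$ is the least width of a sweep [7]. We define
$$\kappa=\min\big\{\#\{s:|A_s|>f\}\ :\ (A_s)\text{ is a sweep of width at most }2f\big\},\tag{1}$$
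with $\min\emptyset=\infty$ and $B/\infty=0$. Thus $\kappa=0$ exactly when $\iota\le f$, and $\kappa=\infty$ exactly when $\iota>2f$.

## III. Algorithm

The algorithm, called Witness-UCB, requires $\kappa\ge1$. It has three integer parameters: a budget bound $\bar B\ge0$, a correction level $0\le b<\kappa$, and a cap $H\ge1$. Set
$$w=6\bar B,\qquad Q=(\bar B+1)(H+4),\qquad \Lambda=\log(TQ^2).$$
Time is divided into *frames* of $D=\max\{1,\operatorname{diam}\mathbb G\}$ rounds. At the end of a frame each agent issues a *report*, which is either "blank" or a pair in $[M]\times[0,1]$.

A *pattern* is a sequence $P=(P_t)$ of sets of at most $f$ agents, one set per round, of which at most $b$ are nonempty. It is a guess at where the faults occurred.

For every agent $j$, past frame $m$ and pattern $P$, agent $i$ keeps a register $y_i^{j,m,P}$. The register holds a report, the symbol $\bot$ (nothing heard), or the symbol $\top$ (conflict). These values are ordered by $\bot<x<\top$ for each report $x$, with distinct reports incomparable. Let $\bigvee$ denote the least upper bound, with $\bigvee\emptyset=\bot$. In every round $t$, each register is updated by the max-consensus rule
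$$y_i^{j,m,P}\leftarrow\bigvee_{l\in\mathcal N_i\setminus P_t}y_l^{j,m,P}.\tag{2}$$
Ill-formed memory contents are read as default values.

For frame $m$, agent $i$ performs the following steps. Steps 1–3 take place at the end of frame $m-1$, or at initialization if $m=1$.

1. **Reading.** For each agent $j$ and frame $m_0\le m-2$, call a pattern *eligible* if it is empty throughout frames $m_0+1$ and $m-1$. Find the first eligible $P$, in a fixed order, for which $y_i^{j,m_0,P}$ is a report, and read that report. If there is none, the reading fails.

2. **Counting.** The *record* of frame $m_0$ is $(k,\frac1N\sum_jx_j)$ if the $N$ readings are $(k,x_1),\dots,(k,x_N)$ with a common $k$. It is blank if all readings are blank, and *damaged* otherwise. The *window* is the longest, possibly empty, interval of frames ending at $m-2$ that has at most $3\bar B$ damaged records. Let $n_k$ be the number of records in the window that name arm $k$, and let $S_k$ be the sum of their values.

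3. **Decision making.** Put $r_k=n_k-w$. Let $U_k=1$ if $r_k\le0$, and otherwise let
$$U_k=\sup\Big\{q\in[0,1]:\ NDr_k\,d_+\Big(\frac{S_k+w}{r_k},q\Big)\le\Lambda\Big\}.\tag{3}$$
Choose the first arm $k$ that maximizes $U_k$. Decide to report on it if $n_k<H$.

4. **Pulling and reporting.** Pull $k$ throughout frame $m$. The report is $k$ together with the average observed reward if the agent decided to report, and blank otherwise. At the end of the frame, for every $P$, set $y_i^{i,m,P}$ to this report and set $y_i^{j,m,P}=\bot$ for $j\ne i$.

The slack $w$ absorbs records that were forged before they could spread. The cap $H$ limits the number of stored samples. Without it, the adversary could wait for an unlucky run of the best arm and damage everything before that run.

Our main result is the following.

**Theorem 1.** *Let $\mathbb G$ be any connected graph and let $f\ge1$.*

*(a) If $\iota\le f$, no algorithm is resilient.*

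*(b) If $\iota>f$, run Witness-UCB with $\bar B=\lceil\sqrt{\log T}\rceil$, $b=\min\{\kappa-1,\bar B\}$ and $H=\lceil\log^2T\rceil$. Then for every instance, every fixed $B\ge0$ and every agent $i$,*
$$\limsup_{T\to\infty}\frac{R_i(T,B)}{\log T}\le\Big(1+\Big\lfloor\frac B\kappa\Big\rfloor\Big)\frac{C(\mu)}N.$$

*(c) If $\iota>f$, every resilient algorithm satisfies, for every Bernoulli instance and every fixed $B\ge0$,*
$$\liminf_{T\to\infty}\frac1N\sum_i\frac{R_i(T,B)}{\log T}\ge\Big(1+\Big\lfloor\frac B\kappa\Big\rfloor\Big)\frac{C(\mu)}N.$$

Thus every $\kappa$ faulty rounds can force the network to repeat all of its exploration. Fewer than $\kappa$ faulty rounds cost nothing at leading order.

### A. Growing Budgets

Fix $0<\Delta\le1/(4N)$, and consider the Bernoulli instances whose best arm exceeds every other arm by at least $\Delta$. Let $R^*(T,B)$ be the infimum, over algorithms that may know $B$, of the worst case of $\max_iR_i(T,B)$ on this class.

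**Theorem 2.** *There is $B_0=B_0(\mathbb G,f)$ such that, for all $B_0\le B\le T$,*
$$R^*(T,B)\asymp\begin{cases}\log T+B,&\iota>2f,\\[2pt] \min\{B\log T+B^2,\ \sqrt{BT}\},&f<\iota\le2f,\\[2pt] \sqrt{BT},&\iota\le f.\end{cases}$$
*The implied constants depend only on $\mathbb G,f,M,\Delta$.*

For example, at $B=T^{1/4}$ the three rates are $T^{1/4}$, $T^{1/2}$ and $T^{5/8}$.

### B. A Finite-Time Bound with Heterogeneous Observations

The lower bounds above use only homogeneous rewards. The guarantee for Witness-UCB needs no homogeneity, because a record gives all agents equal weight.

**Theorem 3.** *Consider any instance with a suboptimal arm. Let $B\le\bar B$ and $0<\epsilon\le\frac13\min_{\Delta_k>0}\Delta_k$. Suppose that $H\ge T$ or $H>\Lambda/\epsilon^2+30\bar B/\epsilon$. With $K=1+\lfloor B/(b+1)\rfloor$, Witness-UCB satisfies, for every agent $i$,*
$$R_i(T,B)\le K\sum_{k:\Delta_k>0}\Delta_k\left(\frac{\Lambda}{N\,d(\mu_k+2\epsilon,\mu_1)}+\frac{1+2\log Q}{2N\epsilon^2}+\frac{30D\bar B}{\epsilon}+2D\right)+3BD+M.$$

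These results concern regret with unrestricted messages. For fixed $b$ the algorithm keeps $O(T^{b+1})$ registers, and this number is superpolynomial when $b$ grows with $T$. The choice $b=0$ is much lighter. It keeps one register per report and needs no knowledge of $f$ or $\kappa$. It still has logarithmic regret at every fixed budget whenever any algorithm does.

## IV. Analysis

### A. Standard Inequalities

**Property 1** (Hoeffding [21, Theorem 1]). Let $\bar X$ be the average of $n$ independent $[0,1]$-valued variables, not necessarily identically distributed, with $\mathbf E\bar X=\mu$. For $x,\epsilon>0$,
$$\mathbb P\big(n\,d_+(\bar X,\mu)>x\big)\le e^{-x},\qquad \mathbb P(\bar X\ge\mu+\epsilon)\le e^{-2n\epsilon^2}.$$
Also, $d(p,q)\ge2(p-q)^2$.

**Property 2** (Bretagnolle–Huber inequality and chain rule [22, Theorem 14.2 and Lemma 15.1]). Suppose that two finite experiments $\mathbb P,\mathbb P'$ start from data with the same law and then collect observations by the same adaptive rule. Suppose they differ only in that new rewards of one arm are Bernoulli$(p)$ under $\mathbb P$ and Bernoulli$(p')$ under $\mathbb P'$. If $\nu$ such rewards are observed, every event $A$ determined by the observations satisfies
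$$\mathbb P(A)+\mathbb P'(A^c)\ge\tfrac12\exp\big(-\mathbf E[\nu]\,d(p,p')\big).$$

### B. Proof of Theorem 3

Continue the run beyond round $T$ without faults, so that all frames are complete. A frame is *quiet* if it contains no faulty round. Frame 0 counts as quiet.

**Lemma 1.** *Let frame $m-1$ be quiet. Consider the readings, made at its end, of the report $x$ that agent $j$ issued for a frame $m_0\le m-2$.*

*(a) All agents obtain the same result.*

*(b) If frame $m_0+1$ is quiet, the result is $x$ or a failure.*

*(c) If, in addition, frames $m_0+1,\dots,m-1$ contain at most $b$ faulty rounds, the result is $x$.*

*Proof.* Fix an eligible $P$ and write $y_i=y_i^{j,m_0,P}$. During frame $m-1$, rule (2) runs for $D$ rounds with no agent overwritten or ignored. All $y_i$ are therefore equal at its end. This proves (a).

For (b), the same argument gives $y_i=x$ for all $i$ at the end of frame $m_0+1$. Suppose $m_0+1<m-1$, and consider the sets $F_t\cup P_t$ over the rounds of frames $m_0+2,\dots,m-1$. They have size at most $2f$, and at most $b<\kappa$ of them have size greater than $f$. By (1) they do not form a sweep, so some walk $(v_t)$ evades them.

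This walk carries a witness of $x$. Indeed, suppose $y_{v_t}\ge x$ before round $t$. Since $v_t\notin F_t$, this value is transmitted intact. Since $v_t\notin P_t$, every agent in $\mathcal N_{v_t}$, including $v_{t+1}$, holds a value at least $x$ after round $t$. By induction, the common final value is $x$ or $\top$. This holds for every eligible $P$, which proves (b).

For (c), let $P_t=F_t$ in frames $m_0+1,\dots,m-1$, and let $P_t=\emptyset$ elsewhere. This is an eligible pattern. No overwritten value ever enters (2), so every updated value is at most $x$. By the preceding paragraph the final value is $x$, and the reading does not fail. ∎

Call frame $m$ *sound* if frames $m-1,m,m+1$ are quiet. At most $3B$ frames are unsound. In a sound frame all agents make the same decision, carry it out, and report correctly. By Lemma 1, its record is either correct or damaged when read at the end of a later quiet frame.

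Delete from the time axis the faulty rounds numbered $b+1,2(b+1),\dots$ in order of occurrence. This leaves at most $K$ intervals, called *segments*, each with at most $b$ faulty rounds. Every sound frame lies within one segment.

Call $m$ a *$k$-frame* if frame $m-1$ is quiet and the common decision is to pull arm $k$ and report on it.

**Lemma 2.** *For any $u\ge0$, a segment contains at most $u+2$ sound $k$-frames that were chosen with $n_k\le u$. There are at most $Q$ $k$-frames in total.*

*Proof.* Suppose the segment contains $p\ge3$ such frames, the first being $m_0$ and the last $m$. By Lemma 1(c), every sound frame in $[m_0,m-2]$ is read correctly when the decision for frame $m$ is made. This interval therefore has at most $3B$ damaged records, so it lies in the window. It contains at least $p-2$ of the $p$ frames, whence $p-2\le n_k\le u$.

Taking $u=H-1$ bounds the total number of $k$-frames by $K(H+1)+3B\le Q$. ∎

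Let $Y_{k,s}$ be the average of the $ND$ variables $X_{i,k}(t)$ belonging to the $s$th $k$-frame, whether or not they were observed. Whether a frame is a $k$-frame is determined before it starts. Hence, after padding with independent copies, $Y_{k,1},\dots,Y_{k,Q}$ are i.i.d. Each is distributed as an average of $ND$ independent $[0,1]$-valued variables and has mean $\mu_k$.

**Lemma 3.** *At the decision for a sound frame, there is for each arm $k$ an interval $I\subseteq[Q]$, possibly empty, with*
$$\big|n_k-|I|\big|\le w,\qquad\Big|S_k-\sum_{s\in I}Y_{k,s}\Big|\le w.$$

*Proof.* Let $I$ index the $k$-frames in the window. A sound frame with an undamaged record contributes equally to the two terms of each difference. The window has at most $3B+3\bar B\le w$ other frames, and each changes either difference by at most 1. ∎

*Proof of Theorem 3.* Write $\bar Y_{k,I}$ for the average over a nonempty interval $I\subseteq[Q]$. There are at most $Q^2$ such intervals. For a suboptimal arm $k$, let $V_k$ be the greatest length of an interval with $\bar Y_{k,I}>\mu_k+\epsilon$, or 0 if there is none. With $\alpha=2ND\epsilon^2$, Property 1 gives
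$$\mathbb P(V_k>v)\le Q^2e^{-\alpha v},\qquad \mathbf EV_k\le\frac{1+2\log Q}{\alpha}.\tag{4}$$
Let $\mathcal E$ be the event that $ND|I|\,d_+(\bar Y_{1,I},\mu_1)\le\Lambda$ for all $I$, and that $V_k\le\Lambda/\alpha$ for all suboptimal $k$. Since $Q^2e^{-\Lambda}=1/T$, we have $\mathbb P(\mathcal E^c)\le M/T$.

Assume $\mathcal E$, and consider the decision for a sound frame. If $r_1>0$, Lemma 3 gives $|I|\ge r_1$ and $(S_1+w)/r_1\ge\bar Y_{1,I}$. Since $d_+$ is nonincreasing in its first argument, $U_1\ge\mu_1$. This also holds if $r_1\le0$.

For a suboptimal arm $k$, put $d_k=d(\mu_k+2\epsilon,\mu_1)\ge2\epsilon^2$ and
$$u_k=V_k+\frac{5w}\epsilon+\frac{\Lambda}{NDd_k}.$$
Suppose $n_k>u_k$. Then $r_k>V_k+4w/\epsilon+\Lambda/(NDd_k)$. The interval in Lemma 3 satisfies $V_k<|I|\le r_k+2w$, so
$$S_k+w\le(\mu_k+\epsilon)(r_k+2w)+2w\le(\mu_k+\epsilon)r_k+4w\le(\mu_k+2\epsilon)r_k.$$
As $NDr_kd_k>\Lambda$, definition (3) gives $U_k<\mu_1$.

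Thus arm $k$ is chosen in a sound frame only if $n_k\le u_k$. On $\mathcal E$ we have $u_k\le\Lambda/\epsilon^2+30\bar B/\epsilon$, and we always have $n_k<T$. Either hypothesis on $H$ therefore gives $n_k<H$, so the frame is a $k$-frame. By Lemma 2, arm $k$ is chosen in at most $K(u_k+2)$ sound frames.

Unsound frames cost at most $3BD$, and $\mathcal E^c$ contributes at most $M$. Hence
$$R_i(T,B)\le KD\sum_{k:\Delta_k>0}\Delta_k(\mathbf Eu_k+2)+3BD+M.$$
Substituting (4) completes the proof. ∎

### C. Proof of Theorem 1

For (b), fix $\epsilon$. For large $T$ the hypotheses of Theorem 3 hold. Moreover $\Lambda=(1+o(1))\log T$, while $\log Q$ and $\bar B$ are $o(\log T)$. We also have $K=1+\lfloor B/\kappa\rfloor$. This is immediate if $b=\kappa-1$, and otherwise $B\le b<\kappa$ and both sides equal 1. Letting $T\to\infty$ and then $\epsilon\to0$ proves (b).

The lower bounds use a sweep to make two executions identical. When $\kappa<\infty$, fix a sweep $A_1,\dots,A_L$ attaining (1). Split each $A_s$ into disjoint sets $A_s'$ and $A_s''$ with $|A_s''|=\min\{f,|A_s|\}$. Both parts have size at most $f$, and exactly $\kappa$ of the sets $A'_s$ are nonempty.

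To *merge* two executions of an algorithm over $L$ consecutive rounds, do the following in the $s$th of these rounds:

- in the first execution, overwrite each agent in $A_s'$ with its memory in the second;
- in the second execution, overwrite each agent in $A_s''$ with its memory in the first.

This costs the first execution $\kappa$ faulty rounds, and the second at most $L$.

**Lemma 4.** *Suppose that throughout a merge each agent has the same coins in both executions, and that the arm it pulls in the first has the same reward in both. Then the two configurations are equal at the end, whatever they were at the start.*

*Proof.* Suppose that agent $v$ transmits different memories in the two executions in round $s$ of the merge. Then $v\notin A_s$, and its memories differed before that round. If $s>1$, some agent in $\mathcal N_v$ must have transmitted different memories in round $s-1$, because equal inputs give the same arm, reward and update.

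A difference in round $L$ would thus trace back to a walk evading the sweep. So all transmitted memories agree in round $L$, and so do the updates. ∎

*Proof of (c).* Let $k_1,\dots,k_\ell$ be the suboptimal arms, and fix $\lambda\in(\mu_1,1)$. Let $\mu^j$ be the Bernoulli instance obtained by raising the mean of arm $k_j$ to $\lambda$. Divide time into $K=1+\lfloor B/\kappa\rfloor$ periods of length $\lfloor T/K\rfloor$. If $\kappa=\infty$, there is one period and we set $L=0$.

At the start of each period other than the first, the adversary acts as follows. It privately simulates independent fault-free executions $E_1,\dots,E_\ell$ on $\mu^1,\dots,\mu^\ell$ up to the current time. Denote the real execution by $E_{\ell+1}$. For the rest of the period, it drives all of these executions with the real coins and rewards.

It then performs $\ell$ consecutive merges. Merge $j$ has $E_{j+1}$ as its first execution and $E_j$ as its second. The executions $E_1,\dots,E_{j-1}$, which already coincide with $E_j$, receive the same overwrites as $E_j$. By Lemma 4, all executions coincide during the last $h=\lfloor T/K\rfloor-\ell L$ rounds of the period. The real execution takes part only in the last merge, so the adversary uses $(K-1)\kappa\le B$ faulty rounds in total.

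Let $\mathbb P$ be the law of this construction. Fix a period other than the first, and an arm $k=k_j$. Let $\mathbb P'$ be the law of the same construction, except that from the start of this period the common rewards are drawn from $\mu^j$ and no later period is attacked.

Under $\mathbb P'$, the execution $E_j$ is a legitimate run on $\mu^j$ with at most $\ell L$ faulty rounds. Indeed, its rewards have law $\mu^j$ throughout. Its adversary can simulate all the other executions, independently before the period and from past coins and rewards during it. For the first period, simply let $\mathbb P'$ be the fault-free law on $\mu^j$.

Let $\nu$ count the pulls of $k$ by all agents in the last $h$ rounds of the period, and let $A=\{\nu>Nh/2\}$. On $A$, the total regret for $\mu$ is at least $Nh\Delta_k/2$. On $A^c$, the total regret for $\mu^j$ is at least $Nh(\lambda-\mu_1)/2$. Resilience at the fixed budgets $B$ and $\ell L$ gives
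$$\mathbb P(A)+\mathbb P'(A^c)\le T^{-1+o(1)}.$$

Apply Property 2, taking as initial data everything generated before the period. Reveal the coins and all reward variables of its first $\ell L$ rounds, and afterwards only the coins and the observed rewards. This yields
$$(N\ell L+\mathbf E\nu)\,d(\mu_k,\lambda)\ge(1-o(1))\log T.$$
The law $\mathbb P$ is the same for all periods and arms. We may therefore multiply the resulting bounds on $\mathbf E\nu$ by $\Delta_k$ and sum over both. Letting $\lambda\downarrow\mu_1$ proves (c). ∎

Part (a) follows from the last case of the next proof. That case gives regret $\Omega(\sqrt T)$ on one of two fixed instances at the fixed budget $B_0$.

### D. Proof of Theorem 2

**Upper bounds.** Apply Theorem 3 with $\bar B=B$, $H=T$ and $\epsilon=\Delta/3$. The bound is $O(K(\log T+B))$. If $\iota>2f$, take $b=B$, so that $K=1$. If $\iota>f$, take $b=0$, so that $K=B+1$. The remaining bound needs no communication.

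**Lemma 5.** *On every graph, $R^*(T,B)=O(\sqrt{BT})$ for $1\le B\le T$.*

*Proof.* Let $h=\lceil\sqrt{T/B}\rceil$, and use $J=\lceil T/(2h)\rceil$ blocks of $2h$ rounds. Each agent keeps an incumbent arm. In each block it draws a uniformly random challenger, pulls the two arms alternately, and sums the paired differences, challenger minus incumbent. If the sum becomes negative, it pulls the incumbent for the rest of the block. Otherwise the challenger becomes the incumbent at the end of the block.

Consider first a block run without faults. Suppose the incumbent $k$ is suboptimal and the challenger is arm 1. The sum steps up with probability $p_+=\mu_1(1-\mu_k)$ and down with probability $p_-=\mu_k(1-\mu_1)$. It never becomes negative with probability at least $1-p_-/p_+\ge p_+-p_-\ge\Delta$.

Suppose instead that the incumbent is optimal. By Hoeffding's inequality, a suboptimal challenger survives $n$ pairs with probability at most $e^{-n\Delta^2/2}$. It is therefore pulled $O(1)$ times in expectation, and is adopted with probability at most $\delta=e^{-h\Delta^2/2}$.

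Let $g_p$ be the probability that the incumbent is suboptimal just before block $p$. Let $\phi_p$ be the probability that this block contains a fault. Comparing the block with its fault-free run on the same coins and rewards gives
$$g_{p+1}\le(1-\Delta/M)g_p+\delta+\phi_p.$$
Since $\sum_p\phi_p\le B$, we get $\sum_pg_p\le(M/\Delta)(1+J\delta+B)$. The regret is at most $2h(B+\sum_pg_p)+O(J)$. As $h\delta=O(1)$, this is $O(hB+J)=O(\sqrt{BT})$. ∎

**Lower bounds.** Let $\mu=(\frac12,\frac12-\Delta,\dots,\frac12-\Delta)$, and let $\mu'$ be the same except that $\mu'_2=\frac12+\Delta$.

**Lemma 6.** *The $N$ rewards of arm 2 in one round can be coupled under $\mu$ and $\mu'$ so that they always differ at no more than one agent, and agree at all agents with probability at least $1/2$.*

*Proof.* Let $Z\sim\mathrm{Bin}(N,\frac12-\Delta)$ and $Z'\sim\mathrm{Bin}(N,\frac12+\Delta)$. For $0\le j\le N$, the ratio $\mathbb P(Z+1=j)/\mathbb P(Z'=j)$ is proportional to
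$$\frac{j}{N-j+1}\,\theta^{-j},\qquad\text{where }\theta=\Big(\frac{1+2\Delta}{1-2\Delta}\Big)^2\le\Big(1+\frac2N\Big)^2.$$
This ratio is nondecreasing, because $(1+\frac1j)(1+\frac1{N-j})\ge(1+\frac2N)^2$ for $1\le j<N$. So $Z+1$ stochastically dominates $Z'$, which in turn dominates $Z$.

The quantile coupling thus has $Z\le Z'\le Z+1$, and $\mathbb P(Z'\ne Z)=\mathbf E[Z'-Z]=2N\Delta\le\frac12$. Give reward 1 to the first $Z$, respectively $Z'$, agents in a uniformly random order. ∎

Fix an algorithm. Run a *first* execution on $\mu$ and a *second* on $\mu'$, with the same coins and the same rewards for all arms except arm 2. Couple the rewards of arm 2 by Lemma 6, independently across rounds.

Any overwriting rule based on the joint past defines a legitimate adversary in each execution, since that adversary can sample the other execution's past rewards from their conditional law. It therefore suffices to bound from below the expected regret $\mathcal R$ summed over both executions and all agents. Some agent on one of the instances then has regret at least $\mathcal R/(2N)$.

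Call a round *probing* if some agent pulls arm 2 in the first execution.

**Lemma 7.** *Condition on a joint past after which the two configurations are equal. Consider the next $h$ rounds, during which the first execution has no faults.*

*(a) If the second has no faults either, these rounds contribute $\Omega(\log h)$ to $\mathcal R$.*

*(b) Let $1\le n\le h/2$ be an integer. Call the block* cautious *if it has at least $n$ probing rounds with conditional probability at least $1/2$. A cautious block contributes at least $n\Delta/2$. Any other block can be made to contribute at least $h\Delta/4$ by using fewer than $n$ faulty rounds in the second execution.*

*Proof.* (a) Let $v$ be the expected number of pulls of arm 2 in the first execution, and let $d_0=d(\frac12-\Delta,\frac12+\Delta)$. The contribution is at least $v\Delta$. Applying Property 2 to the event that arm 2 receives more than half of all pulls shows that it is also at least $\frac14Nh\Delta e^{-vd_0}$. Use the first bound if $vd_0\ge\frac12\log h$, and the second otherwise.

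(b) The claim for a cautious block is immediate. For any other block, attack the second execution after each of the first $n-1$ probing rounds, as long as the block lasts. At most one agent has observed a different reward. Overwrite its memory with its memory in the first execution, before it transmits.

With probability at least $1/2$ there are fewer than $n$ probing rounds. In that event the executions take the same actions throughout, and the second has regret at least $(h-n)\Delta\ge h\Delta/2$. ∎

*Case $\iota>2f$.* Take $B_0=2$. Apply Lemma 7 to the whole horizon. Part (a) gives $\Omega(\log T)$, and part (b) with $n=\lfloor B/2\rfloor$ gives $\Omega(B)$.

*Case $f<\iota\le2f$.* Take $B_0=4L$. Use $J=\lfloor B/(4L)\rfloor\asymp B$ periods, each consisting of a merge followed by a block of length
$$h=\lfloor T/J\rfloor-L\ge2T/B.$$
The merges use at most $B/4$ faulty rounds in either execution. Call a period *successful* if all rewards of the two executions agree during its merge. This has probability at least $2^{-L}$. By Lemma 4, Lemma 7 applies to the block of every successful period. Part (a) gives
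$$\mathcal R=\Omega\big(B\log(2T/B)\big).\tag{5}$$

For a second attack, let $n=\lfloor\min\{B/2,\sqrt{T/B}\}\rfloor$, so that $1\le n\le h/2$ and $n^2\le h$. Apply the attack in Lemma 7(b) to the first $g=\lfloor B/(2n)\rfloor$ successful periods whose blocks are not cautious. This uses at most $B/2$ further faulty rounds.

Let $J_1$ and $J_2$ count the successful periods whose blocks are cautious and not cautious, respectively. Since $g\ge B/(4n)\ge J/n$, we have $\min\{J_2,g\}\ge J_2/n$. Hence
$$\mathcal R\ge\frac\Delta4\,\mathbf E\big[nJ_1+h\min\{J_2,g\}\big]\ge\frac{n\Delta}4\,\mathbf E[J_1+J_2]\ge\frac{n\Delta}{4}\,2^{-L}J=\Omega\big(\min\{B^2,\sqrt{BT}\}\big).\tag{6}$$
If $B\le T^{1/3}$, the better of (5) and (6) is $\Omega(B\log T+B^2)$. Otherwise (6) is $\Omega(\sqrt{BT})$.

*Case $\iota\le f$.* Take $B_0=4L$. Here $\kappa=0$, so merges leave the first execution fault-free. Let $h=\lceil\sqrt{T/B}\rceil$. Since $T\ge B\ge4L$, we have $L+h\le T$. Use $J=\lfloor T/(L+h)\rfloor\asymp\sqrt{BT}$ periods of length $L+h$.

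If at least half of the periods contain a probing round with probability at least $1/2$, then $\mathcal R\ge J\Delta/4$.

Otherwise, choose $\min\{\lfloor B/L\rfloor,\lceil J/2\rceil\}$ periods for which this probability is below $1/2$, and merge at the start of each. If a chosen period has no probing round, Lemma 4 applies, and the second execution avoids its best arm for the last $h$ rounds. Each chosen period thus contributes at least $h\Delta/2$.

In both situations $\mathcal R=\Omega(\min\{J,Bh\})=\Omega(\sqrt{BT})$, which completes the proof. ∎

## V. Examples

### A. Specific Graphs

By [7], the inspection number is $N$ for the complete graph, 3 for a cycle, and $n+1$ for the $n\times n$ grid with $n\ge2$. It does not increase on passing to a subgraph. In particular, a single clique of $2f+1$ agents gives $\kappa=\infty$ and protects the whole network, including its leaves. On the complete graph with $N/2\le f<N$ we have $\kappa=1$, so every faulty round can cost a full repetition of the exploration.

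For $f=1$, Theorems 1 and 2 give the following optimal regret per agent at a fixed budget $B$.

| Graph | $\kappa$ | Regret per agent |
|---|---|---|
| Single agent | $0$ | $\Theta(\sqrt T)$ for $B\ge4$ |
| Path or star, $N\ge2$ | $N-1$ | $\sim\big(1+\lfloor\frac B{N-1}\rfloor\big)\frac{C(\mu)}N\log T$ |
| Any connected graph containing a cycle | $\infty$ | $\sim\frac{C(\mu)}N\log T$ |

To verify the middle row, note that listing the edges in order gives a sweep with $N-1$ sets of size two. Conversely, let $z_s$ be the number of endpoints of walks evading $A_1,\dots,A_s$, with $z_0=N$. While $z_s>0$, connectivity gives $z_{s+1}\ge\min\{z_s,N-1\}+1-|A_{s+1}|$. So in a sweep of width two, $\min\{z_s,N-1\}$ falls only at a set of size two, and then by at most one.

For $f=2$ a star has $\kappa=0$. Thus no algorithm for a server with any number of clients is resilient when the server and one client can be hit in the same round.

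### B. Relation to the Metropolis Matrix

The spectral quantity used in [3] gives a sufficient condition for faults to cost nothing at leading order.

**Proposition 1.** *Let $N\ge2$. If $f\le(1-\rho_2)(N-1)/8$, then $\kappa=\infty$.*

*Proof.* The Metropolis matrix $W$ is symmetric and doubly stochastic, and its off-diagonal entries are supported on the edges. Let $S$ be any set of $m=\lfloor N/2\rfloor$ vertices. The number of its outside neighbors is at least
$$\sum_{i\in S,\,j\notin S}W_{ij}=\mathbf 1_S^\top(I-W)\mathbf 1_S\ge(1-\rho_2)\frac{m(N-m)}N\ge(1-\rho_2)\frac{N-1}4\ge2f.$$
For sets $A_s$ of size at most $2f$, it follows that $z_s\ge m$ implies $z_{s+1}\ge m$. So there is no sweep of width at most $2f$. ∎

On expanders, then, a constant fraction of the agents can be overwritten in each faulty round at no leading cost. The condition is far from necessary. The path and the cycle both have $1-\rho_2=\Theta(N^{-2})$, yet they lie in different rows of the table.

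## VI. Conclusion

We have characterized the regret of distributed bandits under memory faults on every connected graph. The inspection number selects one of three regret orders, and the parameter $\kappa$ gives the exact multiple of the Lai–Robbins constant. Our algorithm uses agent labels, a known horizon and large messages. It remains open whether anonymous agents with short messages can attain the same constant, and how the constants in Theorem 2 depend on the graph and the gap.

## References

[1] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

[2] P. Landgren, V. Srivastava, and N. E. Leonard. On distributed cooperative decision-making in multiarmed bandits. In *European Control Conference*, 2016.

[3] J. Zhu, R. Sandhu, and J. Liu. A distributed algorithm for sequential decision making in multi-armed bandit with homogeneous rewards. In *IEEE Conference on Decision and Control*, 2020.

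[4] D. Martínez-Rubio, V. Kanade, and P. Rebeschini. Decentralized cooperative stochastic bandits. In *NeurIPS*, 2019.

[5] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. In *AISTATS*, 2020.

[6] I. Barnea, T. Lancewicki, and Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. In *NeurIPS*, 2025.

[7] A. Bernshteyn and E. Lee. Searching for an intruder on graphs and their subdivisions. arXiv:2104.01739.

[8] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent bandits over undirected graphs. arXiv:2203.00076.

[9] J. Zhu, A. Koppel, A. Velasquez, and J. Liu. Byzantine-resilient decentralized multi-armed bandits. arXiv:2310.07320.

[10] T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

[11] F. Ghaffari, X. Wang, J. Zuo, and M. Hajiesmaili. Multi-agent stochastic bandits robust to adversarial corruptions. arXiv:2411.08167.

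[12] X. Wang et al. Stochastic bandits robust to adversarial attacks. arXiv:2408.08859.

[13] Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118.

[14] R. Ostrovsky and M. Yung. How to withstand mobile virus attacks. In *PODC*, 1991.

[15] J. A. Garay. Reaching (and maintaining) agreement in the presence of mobile faults. In *International Workshop on Distributed Algorithms*, 1994.

[16] C. Dowden. Agreement protocols on an arbitrary network in the presence of a mobile adversary. arXiv:1706.06789.

[17] M. Franklin, Z. Galil, and M. Yung. Eavesdropping games: a graph-theoretic approach to privacy in distributed systems. *Journal of the ACM*, 47(2):225–243, 2000.

[18] D. Dolev. The Byzantine generals strike again. *Journal of Algorithms*, 3(1):14–30, 1982.

[19] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*, 2011.

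[20] A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. In *ALT*, 2011.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[22] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
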